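# Informing the Smaller Lender: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Two lenders, owning $m\ge2$ reusable units and one reusable unit, compete for randomly arriving borrowers. They choose between two fees, the lower of which exceeds half the higher. Atanasov, Mallmann-Trenn and Ventre proved that, on a nonempty open set of arrival, return and discount rates, the best pure stationary equilibrium has higher total payoff when only the smaller lender sees its rival's supply than when only the larger does. We give a short, self-contained proof. The whole comparison takes place in the game where units never return, and it passes to slow returns because it consists of finitely many strict inequalities. With the same arrival and discount rates, the conclusion also holds for non-exponential loan durations, provided that loans are long enough.

**Additional Key Words and Phrases:** lending games; supply information; reservation values; strict equilibria.

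## 1 Introduction

Suppose that a platform hosts a large lender and a small one, and can show one of them how many units the other has left. Each borrower takes the cheaper offer, and a unit on loan earns nothing more until it comes back. One might expect the information to be worth most in the hands of the lender with more units. Atanasov, Mallmann-Trenn and Ventre [1] showed that the lenders together can earn more when it goes to the smaller one.

Their proof computes best responses in the game without returns. It then estimates how far returns move each incentive, verifies the equilibria again at a positive return rate, and compares total payoffs through discounted balance equations. We show that no calculation is needed at a positive return rate, and that the game without returns need not be solved exactly.

**Our contribution.** We reprove Theorem 1 of [1] for all the supplies and fees that it covers.

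*Notation.* As in [1], $AO$ is the regime in which only the larger lender is informed, and $OA$ is the regime in which only the smaller one is.

1. We establish the equilibria, uniqueness under $AO$ and the payoff ranking without returns, and transfer all three by continuity (Lemma 1). This removes the perturbation estimates, the matrix identity for strategy changes and the balance equations. The ranking becomes a count of the borrowers who pay the low fee.
2. We replace the payoff recursion and case table for $AO$ by two one-sided bounds. Both incentive conditions then follow from the inequality $2g-1\le g^2$ (Theorem 1, Steps 1 and 4).
3. In a supplement that the theorem does not need, we give an explicit sufficient condition that allows any common distribution of loan durations (Proposition 1). For exponential durations it is more restrictive than the explicit bound inside the proof in [1].

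**Related literature.** The only earlier proof that we know is that of [1], and we keep its construction. The use of the game without returns, the numbers $g_x$, the window (1) and the two equilibrium profiles all come from there. So do the observation that both lenders gain equally from matching a high quote, and the comparison of the larger lender's two options under $OA$. Our changes are those listed above.

Without returns, the model is a two-fee relative of the sequential sales games of Dudey [2] and of Martínez-de-Albéniz and Talluri [4]. We borrow the language of reservation values from [4]. Garcia, Janssen and Shopova [3] study the disclosure of private capacities when stock is sold rather than lent. The persistence of strict equilibria under small payoff changes is a standard fact about finite games. No result from these papers is used below.

## 2 Model

We recall the two-lender case of the model in [1].

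### 2.1 Lenders and supply

Lender 1 owns $m$ units and lender 2 owns one. The state $(x,y)\in\{0,\dots,m\}\times\{0,1\}$ records their available units, and play starts at $s^0=(m,1)$. A state is *contested* if $x\ge1$ and $y=1$.

### 2.2 Lending mechanism

Borrowers form a Poisson process of rate $\lambda>0$, and each wants one unit. Every lender with a unit available quotes a fee from $P=\{p_L,p_H\}$. The lowest quote wins, a fair coin settles a tie, and the winner is paid at once. A borrower who finds no unit is lost. Each unit on loan returns independently at rate $\mu$. We allow $\mu=0$ as an auxiliary case.

A pure stationary strategy makes the quote a function of what the lender currently observes.

- Under $AO$, lender 1's quote may depend on $(x,y)$, while lender 2 has a single quote.
- Under $OA$, each lender's quote may depend only on $x$. Lender 2 does see the whole state, since $y=1$ whenever it quotes.

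Each lender therefore has finitely many strategies.

### 2.3 Payoffs and equilibrium

Fees are discounted at rate $\delta>0$. Let $Q(\sigma)$ be the generator of the state under a profile $\sigma$, and let $\mathbf r_i(\sigma)$ list the rates at which lender $i$ earns fees. Its payoff $V_i(\sigma)$ is the $s^0$ entry of
$$[\delta\,\mathrm{Id}-Q(\sigma)]^{-1}\mathbf r_i(\sigma).$$
The entries of $Q$ and $\mathbf r_i$ are linear in $(\lambda,\mu)$, and $\delta\,\mathrm{Id}-Q$ is strictly diagonally dominant. Hence $V_i(\sigma)$ is continuous on $\{\lambda,\delta>0,\ \mu\ge0\}$.

A profile is an *equilibrium* if no lender can raise its payoff by switching to another strategy allowed in the regime. It is *strict* if every such switch lowers the payoff. When regime $R$ has an equilibrium, $\pi^R$ denotes the largest value of $V_1+V_2$ over its equilibria.

## 3 Results

We first dispose of returns.

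**Lemma 1 (Reduction to the game without returns).** *Suppose that, at the rates $(\lambda_0,0,\delta_0)$, two profiles $\sigma^{AO}$ and $\sigma^{OA}$ have the following properties:*

- *(i) each is a strict equilibrium of its regime;*
- *(ii) $AO$ has no other equilibrium;*
- *(iii) $\sigma^{OA}$ has higher total payoff than $\sigma^{AO}$.*

*Then (i)–(iii), and hence $\pi^{OA}>\pi^{AO}$, hold on a nonempty open set of positive rates.*

*Proof.* Property (ii) says that each of the other $AO$ profiles admits a strictly profitable deviation. Fix one such deviation for each. Then (i)–(iii) follow from finitely many strict inequalities between continuous functions of the rates. These hold at $(\lambda_0,0,\delta_0)$, and so at all nearby points with $\mu>0$. ∎

### 3.1 Information assignment

**Theorem 1 (Informing the smaller lender [1]).** *Let the supplies be $(m,1)$ with $m\ge2$, and let $0<p_H/2<p_L<p_H$. On a nonempty open set of positive rates $(\lambda,\mu,\delta)$, both $AO$ and $OA$ have pure stationary equilibria and $\pi^{OA}>\pi^{AO}$.*

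*Proof.* Rescale the fees to $p_H=1$ and $p_L=\alpha\in(\frac12,1)$. We set $\mu=0$ and verify (i)–(iii) for the following profiles.

| Profile | Lender 1 | Lender 2 |
|---|---|---|
| $\sigma^{AO}$ | $\alpha$ if $y=1$; $1$ if $y=0$ | always $\alpha$ |
| $\sigma^{OA}$ | $\alpha$ if $x=m$; $1$ if $x<m$ | $\alpha$ if $x=m$; $1$ if $x<m$ |

Exactly $m+1$ borrowers are served, and we number them $0,\dots,m$. Who serves them, and at what fee, is independent of the arrival times. Each wait for a borrower therefore discounts payoffs by $\beta=\lambda/(\lambda+\delta)$, which we may choose freely in $(0,1)$. We measure payoffs from the arrival of the current borrower. For the whole game, this only drops a common factor $\beta$.

**1. Choice of the discount factor.** Let $N$ be the number of tails before the first head in fair coin tosses, and put
$$g_x=\mathbb E\,\beta^{\min(N,x)}.$$
This is lender 2's payoff from $(x,1)$ when all quotes equal $1$. The sequence is strictly decreasing, and $g_x=\frac12(1+\beta g_{x-1})$.

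For $x\ge1$, $g_x$ is a polynomial in $\beta$ with value $\frac12$ at $0$ and value $1$ at $1$. Since $m\ge2$, some $\beta\in(0,1)$ satisfies $\frac12(g_{m-1}+g_m)=\alpha$. For this $\beta$,
$$g_m<\alpha<g_x\qquad\text{for all }x<m. \tag{1}$$
Put $\kappa=\beta g_{m-1}=2g_m-1$. Then
$$\kappa<2\alpha-1,\qquad \kappa<\alpha g_m,\qquad \beta<\alpha. \tag{2}$$
The first inequality restates $g_m<\alpha$. The other two follow from $\beta g_m<\kappa\le g_m^2<\alpha g_m$.

**2. Reservation values.** Every booking lowers $x+y$, so a lender that sees the state finds its optimal quotes by backward induction. Both profiles tie in every contested state, so they reach every state with positive probability. Consequently, if a lender's prescribed quote is the only optimal one in each state, its prescribed strategy is the only best response. Indeed, any other strategy agrees with it until play enters a state where they differ, and does strictly worse from there.

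A lender that is alone serves the borrower at either fee, so its optimal quote is $1$. In a contested state, define its *reservation value* $w$ as its later payoff if it loses the borrower minus its later payoff if it wins. Winning at fee $p$ is worth $p-w$. The gain from matching the rival, rather than quoting the other fee, is therefore
$$\frac{1+w}{2}-\alpha\quad\text{if the rival quotes }1,\qquad\quad \frac{\alpha-w}{2}\quad\text{if the rival quotes }\alpha. \tag{3}$$

Suppose that all quotes after a contested state $(x,1)$ equal $1$. Lender 2 has $w=\beta g_{x-1}$. Lender 1 has the same reservation value, because their later payoffs sum to $\beta+\dots+\beta^x$ whoever wins. The first gain in (3) is then $g_x-\alpha$. By (1) and induction on $x$, we obtain for either lender:

> $(*)$ Against a rival that quotes $1$ whenever $x<m$, the only optimal quote in each state with $x<m$ is $1$.

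**3. Equilibrium under OA.** Lender 2 quotes $1$ for $x<m$, by $(*)$. At $(m,1)$ it faces the quote $\alpha$ with reservation value $\kappa<\alpha$, so by (3) it strictly prefers to match.

For lender 1, put $F=\beta+\dots+\beta^m$. If it quotes $1$ at $x=m$, it loses borrower $0$ and earns at most $F$. If it quotes $\alpha$ there, then by $(*)$ its only best continuation is to quote $1$ for $x<m$, even if it could see $y$. It then earns $\alpha+F-\kappa$ if it wins borrower $0$. If it loses, it earns $F-\beta(1-\alpha)$, since it must also quote $\alpha$ in $(m,0)$. The average of these two amounts exceeds $F$, because $\alpha-\kappa>1-\alpha$ by (2).

Thus $\sigma^{OA}$ is a strict equilibrium.

**4. Equilibrium under AO.** We first show that every best response of lender 1 quotes $\alpha$ at $(m,1)$.

- Against the constant quote $1$, all its optimal later quotes equal $1$ by Step 2. Matching at $(m,1)$ then gains $g_m-\alpha<0$.
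- Against the constant quote $\alpha$, consider any contested state $(x,1)$ and optimal later play. After losing, lender 1 earns $\beta+\dots+\beta^x$. After winning, it can leave the next borrower to lender 2 by quoting $1$, and so earns at least $\sum_{k=2}^x\beta^k$. Hence $w\le\beta<\alpha$, and matching is strictly better by (3). Its only best response is therefore $\sigma_1^{AO}$.

Now fix any strategy of lender 1 that quotes $\alpha$ at $(m,1)$. If lender 2 quotes $\alpha$, it wins each contest with probability at least $\frac12$, and earns at least $\alpha g_m$. If it quotes $1$, it loses borrower $0$ and wins each later contest with probability at most $\frac12$, so it earns at most $\beta g_{m-1}=\kappa$. By (2), it strictly prefers $\alpha$.

In any equilibrium, then, lender 2 quotes $\alpha$ and lender 1 plays $\sigma_1^{AO}$. The same comparisons show that this profile is a strict equilibrium.

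**5. Total lender payoff.** Under $\sigma^{AO}$, borrower $k$ pays the low fee exactly when lender 2 still has its unit. This has probability $2^{-k}$. Under $\sigma^{OA}$, borrower $k$ pays the low fee exactly when $x=m$. This has probability $2^{-k}$ for $k=0,1$, and probability $0$ for $k\ge2$. The total payoff of $\sigma^{OA}$ therefore exceeds that of $\sigma^{AO}$ by
$$(1-\alpha)\sum_{k=2}^m\left(\frac\beta2\right)^k>0.$$
This proves (i)–(iii), and Lemma 1 completes the proof. ∎

### 3.2 General loan durations

Steps 2–5 use nothing about $\beta$ beyond (1), and they do not involve loan durations. Replacing continuity by a coupling gives an explicit condition for other duration distributions. Strategies remain functions of currently observed supply, and payoffs remain expected discounted fees.

**Proposition 1 (Long loans).** *Take supplies and fees as in Theorem 1, with $\alpha=p_L/p_H$. Let $\beta=\lambda/(\lambda+\delta)$ satisfy (1), and put $\eta=\min\{\alpha-g_m,\ g_{m-1}-\alpha\}$. Suppose that loan durations are independent copies of a positive random variable $L$, independent of arrivals and tie-breaks, and that*
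$$\mathbb E\,e^{-\delta L}<\frac{(1-\beta)\,\eta}{2(m+1)}\left(\frac\beta2\right)^m.$$
*Then (i)–(iii) hold, and so $\pi^{OA}>\pi^{AO}$.*

*Proof.* Again take $p_H=1$. Without returns, each comparison of quotes in Steps 2–4 has margin at least $\eta$. This follows from the definition of $\eta$ together with
$$1-\alpha>\eta,\qquad 2\alpha-1-\kappa\ge2\eta,\qquad \alpha g_m-\kappa=(\alpha-g_m)+(1-\alpha)(1-g_m)\ge\eta,$$
and, since $\alpha\beta<\kappa$,
$$\alpha-\beta>\alpha(\alpha-\beta)>\alpha^2-\kappa>2\alpha-1-\kappa\ge2\eta.$$
Under either profile, each state with a unit available is met by one of the borrowers $0,\dots,m$ with probability at least $2^{-m}$. For a deviation, consider a state of largest total supply in which the quote changes. The deviation does not alter the probability of reaching that state. Measured from time zero, it therefore loses at least
$$\gamma=\beta\eta\,(\beta/2)^m.$$
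By Step 4, every other $AO$ profile likewise has a deviation that gains at least $\gamma$. By Step 5, the gap in total payoff is also at least $\gamma$.

Now run any profile with and without returns, using the same arrivals and coins. Let $D$ be the shortest of the first $m+1$ loan durations. No unit returns before time $D$, so the two plays agree until then. Since $D$ is independent of the arrivals, each lender's payoff and the total payoff change by at most
$$\frac\lambda\delta\,\mathbb E\,e^{-\delta D}\le\frac{\beta}{1-\beta}\,(m+1)\,\mathbb E\,e^{-\delta L}<\frac\gamma2.$$
All the required inequalities therefore remain strict. ∎

The left side of the condition is $\mu/(\mu+\delta)$ for exponential durations, and $e^{-\delta\ell}$ for loans of fixed length $\ell$.

## 4 Conclusion and Future Work

For supplies $(m,1)$ with $m\ge2$ and two fees within a factor of two, the advantage of informing the smaller lender is already strict when units never return, provided that $\beta$ lies in the window (1). The two equilibria then give the same expected fee from each of the first two borrowers, and only $AO$ goes on offering the low fee afterwards. Sufficiently slow returns cannot overturn this.

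The argument does not address fast returns. It also uses the fact that lender 2 owns a single unit, which leaves it only two strategies under $AO$. It would be interesting to find similar bounds when both lenders own several units.
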